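# On the Minimal Weights of Threshold Gates with Many Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

A root of a linear threshold function $f(x)=\mathrm{sgn}(w\cdot x)$, where $\mathrm{sgn}(0)=1$, is an input with $f(x)=f(-x)$. Bohossian and Bruck used roots to certify that a vector of integer weights is minimal. We determine how large the minimal weights can be when roots are plentiful. Suppose that $f$ depends on all of its $n$ inputs and that a fraction at least $2^{-m}/\sqrt n$ of the inputs are roots, where $m\ge1$. We prove that $f$ has integer weights of total size at most $n\,m^{m/2}2^{o(m)}$, uniformly in $n$. For $6\le m\le n/2$ we construct functions that attain this bound up to a factor $2^{o(m)}$. For even $n$, their weights have the two-block form of Bohossian and Bruck. In particular, for fixed $\gamma>0$, the largest minimal size at root density at least $n^{-1/2-\gamma/\log\log n}$ is $n^{1+\gamma/2+o(1)}$.

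## 1 Introduction

The cost of an artificial neuron depends on the precision of its weights. Some functions of $n$ inputs need a superexponential amount of weight, while majority needs only $n$. It is therefore useful to know which properties of the function itself force the weights to be small. This paper studies one such property, the number of inputs that lie exactly on the decision boundary.

### 1.1 Linear Threshold Gate

We use the model of [Bohossian 95], in which the threshold is zero. Logarithms are to base 2, and probabilities refer to a uniform $x\in\{-1,1\}^n$ unless stated otherwise.

**Definition 1** (Minimal Weight Size)
A vector $w\in\mathbb Z^n$ is a weight vector of $f:\{-1,1\}^n\to\{-1,1\}$ if $f(x)=1$ exactly when $w\cdot x\ge0$. The least value of $\sum_i|w_i|$ over the weight vectors of $f$ is denoted by $S[f]$.

**Definition 2** (Root Density)
A root of $f$ is an input $x$ with $f(x)=f(-x)$. The root density of $f$ is the fraction of inputs that are roots. For a vector $w$ we also write $\rho(w)=\max_t\Pr[w\cdot x=t]$.

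For every weight vector $w$ of $f$, the roots are exactly the solutions of $w\cdot x=0$. If $f$ depends on all its inputs, then $w$ has no zero entry, and $\rho(w)\le1/\sqrt n$ by the inequality of [Erdős 45]. We measure root density against this ceiling by writing it as $2^{-m}/\sqrt n$.

### 1.2 Motivation

Every threshold function satisfies $S[f]\le n^{n/2}2^{-n+O(\log n)}$ [Muroga 71], and some require $n^{n/2}2^{-O(n)}$ [Håstad 94], [Alon 97]. Bohossian and Bruck showed that every even size between $n$ and about $2^{n/2}$ occurs [Bohossian 95]; see also [Bohossian 02]. Their weight vectors consist of two identical blocks. This creates many roots, and each root is a linear equation that every weight vector must satisfy.

Roots thus help to prove that weights must be large. But a large supply of roots also forces additive structure, which should make the weights small. How large can $S[f]$ be at a given root density?

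The closest earlier results belong to inverse Littlewood–Offord theory. If $\rho(w)\ge2^{-k}$, then all weights are $\{-1,0,1\}$-combinations of at most $k$ of them [Tao 09], and Cramer's rule gives $S[f]\le n^{O(k)}$. The sharper theorems of [Tao 09] and [Nguyen 11] assume polynomially large $\rho(w)$ and leave out an exceptional set of weights. Those weights cannot be ignored here, since our extremal examples owe their size to only about $2m$ special inputs. The theorem of [Jain 21] has no exceptional set, but it bounds the number of subset sums rather than the weights.

We show that, for functions of $n$ relevant inputs with root density at least $2^{-m}/\sqrt n$ and $6\le m\le n/2$, the largest minimal size is

$$n\,m^{m/2}\,2^{O(m^{1-c})},$$

where $c>0$ is an absolute constant. The factor $n$, the exponent $m/2$ and the absence of any further factor exponential in $m$ are all sharp. To our knowledge this trade-off has not been determined before.

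### 1.3 Approach

The following example indicates what the extremal vectors should look like.

**Example 1** (Repeating a Block)
If $a\in\mathbb Z^r$ has distinct signed sums, then $\rho(a)=2^{-r}$. Writing $a$ twice costs nothing, because $w=(a,a)$ has the $2^r$ roots $(x,-x)$. Moreover, every relation $g\cdot a=0$ with $g\in\{-1,0,1\}^r$ now gives a root $(x,x')$ with $x+x'=2g$. A system of such relations can have determinant close to $r^{r/2}$.

The construction turns such a determinant into a lower bound on the weights. The upper bound shows that nothing does substantially better. We place $w$ in a rational subspace that balances dimension against determinant, and prove that its dimension is at most $m+o(m)$. We then prove a stability statement: if the dimension is close to $m$, the determinant is essentially no larger than it is for repeated blocks.

### 1.4 Organization

Section 2 states the published results that we use and proves the lemmas. Section 3 contains the main theorem and its consequences. Section 4 lists what remains open.

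## 2 Subspaces and Minimal Threshold Functions

Implied constants are absolute. We put $\kappa(m)=\log(m+3)$, so that $\kappa(m)\ge2$ for $m\ge1$.

### 2.1 Mathematical setting

The determinant of a lattice is its covolume in its span. The zero lattice has determinant 1.

**Definition 3** (Height)
The height of a rational subspace $V\subseteq\mathbb R^n$ is $H(V)=\det(V\cap\mathbb Z^n)$. A basis matrix of $V$ is a matrix $W$ whose rows are a basis of $V\cap\mathbb Z^n$.

By the Cauchy–Binet formula, $H(V)^2$ is the sum of the squares of the maximal minors of $W$. In particular, only finitely many subspaces of $\mathbb R^n$ have height below a given bound.

We use three standard facts. First, $H(V^\perp)=H(V)$. Second, the orthogonal projection of $\mathbb Z^n$ onto $V$ is the dual lattice $(V\cap\mathbb Z^n)^*$. Third, for a lattice $\Lambda$ and a primitive sublattice $\Gamma$ of $\Lambda^*$,

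$$\det(\Lambda\cap\Gamma^\perp)=\det\Lambda\cdot\det\Gamma. \tag{1}$$

We also use two deep theorems. Write $\Theta_s(\Lambda)=\sum_{y\in\Lambda}e^{-\pi|y|^2/s^2}$.

* **Reverse Minkowski theorem** [Regev 24]. Let $\Lambda$ have rank at most $d$, where $d\ge1$, and put $\tau=10(\log d+2)$. If every sublattice of $\Lambda$ has determinant at least 1, then $\Theta_{1/\tau}(\Lambda)\le3/2$.
* **Weak polynomial Freiman–Ruzsa theorem** [Gowers 25, Theorem 1.3]. If $A\subset\mathbb Z^n$ is finite and $|A+A|\le K|A|$, then some $A'\subseteq A$ with $|A'|\ge K^{-O(1)}|A|$ has affine dimension $O(\log K)$.

The first lemma is the classical vertex argument of [Muroga 71], carried out inside a subspace.

**Lemma 4** (Rounding in a Subspace)
If a weight vector of $f$ lies in a rational subspace $V$ of dimension $r\ge1$, then
$$S[f]\le4r\cdot r^{r/2}\,2^{-r}H(V)^2.$$

**Proof.** Let $W$ be a basis matrix. Consider the $\theta\in\mathbb R^r$ with $\theta^TWx\ge0$ when $f(x)=1$, and $\theta^TWx\le-1$ when $f(x)=-1$. This polyhedron is nonempty, and it has a vertex because the vectors $Wx$ span $\mathbb R^r$. At a vertex, $\theta^TWX=b^T$, where $X\in\{-1,1\}^{n\times r}$, the matrix $WX$ is nonsingular, and $b\in\{0,-1\}^r$.

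Put $u=2^{2-r}|\det WX|\,W^T\theta$. Let $X_j(z)$ be $X$ with column $j$ replaced by $z$. Cramer's rule and the Cauchy–Binet formula give

$$u\cdot z=\pm2^{2-r}\sum_jb_j\sum_{|I|=r}\det W_I\,\det X_j(z)_I .$$

For integral $z$, each minor $\det X_j(z)_I$ is an integer multiple of $2^{r-2}$, as one sees by subtracting one $\pm1$ column from the others. So $u$ is integral, and it is a weight vector of $f$.

Now take $z\in\{-1,1\}^n$ with $u\cdot z=\sum_i|u_i|$. Hadamard's inequality bounds each minor of $X_j(z)$ by $r^{r/2}$. Since $W$ is integral, $\sum_I|\det W_I|\le H(V)^2$. $\square$

**Lemma 5** (Counting Lattice Points)
Let $\Lambda$ have rank at most $d$, let $\tau=10(\log d+2)$, and let $N$ be the number of its points of length at most $R$.

1. If every sublattice of rank $j$ has determinant at least $\lambda^j$, for all $j$, then $N\le\frac32e^{\pi\tau^2R^2/\lambda^2}$.
2. In general, some sublattice $\Lambda_0$ satisfies $\det\Lambda_0\le\frac94e^{\pi R^2}\tau^d/N$.

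**Proof.** For part 1, apply the reverse Minkowski theorem to $\Lambda/\lambda$.

For part 2, take $\Lambda_0$ of least determinant; it is primitive. Let $\Lambda_1$ be the projection of $\Lambda$ orthogonal to $\Lambda_0$. By minimality and (1), all sublattices of $\Lambda_1$ and of $\Lambda_0^*$ have determinant at least 1. Poisson summation gives the standard estimates [Banaszczyk 93]

$$\Theta_1(\Lambda)\le\Theta_1(\Lambda_0)\Theta_1(\Lambda_1),\qquad \Theta_1(\Lambda_0)=\frac{\Theta_1(\Lambda_0^*)}{\det\Lambda_0},\qquad \Theta_1(L)\le\tau^{\operatorname{rank}L}\,\Theta_{1/\tau}(L),$$

the last for any lattice $L$. Hence $Ne^{-\pi R^2}\le\Theta_1(\Lambda)\le\frac94\tau^d/\det\Lambda_0$. $\square$

The next lemma is of the type introduced in [Halász 77]. The Hölder estimate in its proof is known; see [Ferber 22].

**Lemma 6** (Anti-concentration)
Let $B$ be a rational $j\times n$ matrix of rank $j\ge1$ with no zero column. Then
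$$\Pr[Bx=y]\le4j\,\gamma^j/\sqrt n$$
for every $y$, with $\gamma=1/2$. If the columns contain four disjoint bases, the same holds with $\gamma=3/8$.

**Proof.** Suppose that a list of rational vectors contains $\ell$ disjoint bases of its $d$-dimensional span, with $\ell$ even. Take coordinates in which the vectors are integral. By Fourier inversion and Hölder's inequality, a random signed sum takes any given value with probability at most

$$\prod_{\text{bases }\mathcal B}\Big(\int_{\mathbb T^d}\prod_{b\in\mathcal B}|\cos2\pi\theta\cdot b|^\ell\,d\theta\Big)^{1/\ell}=\beta_\ell^{\,d},\qquad\beta_\ell=2^{-\ell}\binom{\ell}{\ell/2}.$$

Here $\beta_4=3/8$ and $\beta_\ell\le\ell^{-1/2}$. A single basis gives the bound $2^{-d}$ directly. Thus $\Pr[Bx=y]\le\gamma^j$, which suffices if $n\le8j^2$.

Assume $n>8j^2$. Choose a subspace $U$ of least dimension $d\ge1$ that contains at least $dn/j$ columns. A proper subspace of $U$ contains at most $(d-1)n/j$ columns. We can therefore pick $\lceil n/j^2\rceil$ disjoint bases of $U$ greedily. Keep an even number $\ell\ge\max(8,n/2j^2)$ of them.

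The columns outside $U$ satisfy the equation modulo $U$ with probability at most $\gamma^{j-d}$, because every basis of $\mathbb R^j$ contains a basis of the quotient. Given their signs, the columns in $U$ complete the equation with probability at most $\beta_\ell^d\le\gamma^{d-1}\ell^{-1/2}$. Multiplying proves the lemma. $\square$

### 2.2 Subspaces of small height

We first need a rough subspace that accounts for every coordinate of $w$. The level sets in the proof come from [Halász 77], and the combination with a Freiman-type theorem follows the idea of [Nguyen 11].

**Lemma 7** (A First Subspace)
Let $w\in\mathbb Z^n$ have no zero entry, and let $\rho(w)\ge2^{-m}/\sqrt n$ with $m\ge1$. Then $w$ lies in a rational subspace of dimension $O(m)$ and height at most $\sqrt n\,\kappa(m)^{O(m)}$.

**Proof.** Let $p$ be a prime that is large in terms of $w$ and $m$. For $t\in\mathbb Z_p$, let $\xi(t)\in(-\frac12,\frac12)^n$ be congruent to $tw/p$ modulo $\mathbb Z^n$. The map $\xi$ is injective. Put

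$$Q(t)=\sum_i\sin^2\pi\xi_i(t),\qquad F(t)=e^{-Q(t)/2}.$$

Then $Q\ge4|\xi|^2$, and $\sqrt Q$ is subadditive. Let $\mathbb E$ be the uniform average over $\mathbb Z_p$, so that $\mathbb EQ=n/2$. Fourier inversion and $|\cos y|\le e^{-(\sin^2y)/2}$ give $\mathbb EF\ge2^{-m}/\sqrt n$.

LEVEL SETS. Let $B_h=\{t:Q(t)\le h\}$. We claim that

$$|B_h|\le5p\sqrt{h/n}\qquad(h\ge1). \tag{2}$$

This is trivial for $h>n/4$. Otherwise let $j=\lfloor\sqrt{n/4h}\rfloor$. The $j$-fold sumset of $B_h$ lies in $B_{n/4}\ne\mathbb Z_p$. The Cauchy–Davenport theorem gives $j(|B_h|-1)<p$, and (2) follows.

Summing (2) over unit ranges of $Q$ yields

$$\mathbb E\big[(1+Q)F\,\mathbf 1_{Q>h}\big]=O\big(e^{-h/4}/\sqrt n\big). \tag{3}$$

Write $\langle g\rangle=\mathbb E[gF]/\mathbb EF$. Taking $h=4m$ in (3) shows that $\langle Q\rangle=O(m)$.

SMALL COORDINATES. Let $\mathcal C$ be the cone generated by the functions $\cos(2\pi kt/p)$. It is closed under products, and it contains $F=e^{-n/4}\exp(\frac14\sum_i\cos(2\pi tw_i/p))$. So $\langle g\rangle\ge0$ for $g\in\mathcal C$. The inequality of [Ginibre 70] states that

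$$\langle g_1g_2\rangle\ge\langle g_1\rangle\langle g_2\rangle\qquad(g_1,g_2\in\mathcal C).$$

To see it here, take $g_1,g_2$ to be cosines and substitute $t=a+b$, $t'=a-b$ in $(g_1(t)-g_1(t'))(g_2(t)-g_2(t'))F(t)F(t')$. After the exponential is expanded, every term is a nonnegative multiple of a product $\psi(a)\psi(b)$, so the average is nonnegative.

Fix a smooth, even, nonnegative, nonzero function supported in $(-\frac18,\frac18)$. Let $\varphi$ be its self-convolution on $\mathbb R/\mathbb Z$, normalized by $\varphi(0)=1$. Then $0\le\varphi\le1$, the function $\varphi$ vanishes outside $(-\frac14,\frac14)$, and $\varphi(y)\ge1-O(y^2)$. Its Fourier coefficients are nonnegative, and its constant term $c_0$ is positive. Hence $\varphi(\xi_i)\in\mathcal C$ and

$$\langle\varphi(\xi_i)\rangle\ge\max\big(c_0,\,1-O(\langle\xi_i^2\rangle)\big)\ge e^{-O(\langle\xi_i^2\rangle)}.$$

Ginibre's inequality now gives $\langle\prod_i\varphi(\xi_i)\rangle\ge e^{-O(\langle Q\rangle)}=2^{-O(m)}$. Let $h$ be a large constant multiple of $m$. By (3), the set

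$$A=\{\xi(t):\ t\in B_h,\ |\xi_i(t)|<\tfrac14\text{ for all }i\}$$

has at least $2^{-O(m)}p/\sqrt n$ elements.

THE SUBSPACE. Adding two elements of $A$ causes no reduction modulo 1. So $A+A\subseteq\xi(B_{4h})$, and (2) gives $|A+A|\le2^{O(m)}|A|$.

The set $A$ lies in the lattice $\Lambda=\mathbb Z^n+\mathbb Zw/p$. By the weak polynomial Freiman–Ruzsa theorem, it has a subset $A'$ of affine dimension $O(m)$ with $|A'|\ge2^{-O(m)}p/\sqrt n$. Translate $A'$ by one of its points. The result lies in a sublattice of rank $O(m)$ and in the ball of radius $\sqrt h$. Lemma 5(2) gives a sublattice $\Lambda_0\subseteq\Lambda$ of rank $O(m)$ with

$$\det\Lambda_0\le K/p,\qquad K=\sqrt n\,\kappa(m)^{O(m)}.$$

Let $V$ be its span. Since $\Lambda_0\cap\mathbb Z^n$ has index at most $p$ in $\Lambda_0$, we have $H(V)\le K$.

Suppose that $w\notin V$. Subtracting multiples of $w$ from a basis of $\Lambda_0$ makes the basis integral, without changing the volume that it spans together with $w$. That volume is then at least 1, so $|w|\det\Lambda_0\ge1$. This is false for $p>K|w|$. $\square$

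The exponent in Lemma 7 is unspecified, so the lemma cannot give a sharp result by itself. The next lemma confines that loss to a deficiency parameter $D$ and obtains the exact factor $2^r$ of Example 1. A related structure theorem, for orthogonal matrices and polynomially large probabilities, appears in [Aaronson 16].

**Lemma 8** (Stability)
There is a constant $C_0\ge1$ with the following property. Let $V\subseteq\mathbb R^n$ be a rational subspace of dimension $r\ge1$ whose basis matrix $W$ has no zero column. Suppose that
$$\Pr[Wx=y]\ge2^{-r-D}/\sqrt n$$
for some $y$ and some $D\ge\log(r+1)$. Then there is a rational subspace $V'\supseteq V$ with
$$\dim V'\le r+C_0D,\qquad H(V')^2\le n\,2^r\kappa(D)^{C_0D}.$$

**Proof.** If $r=n$, take $V'=V$. Otherwise put $q=n-r$, and order the coordinates so that $V^\perp=\{(z,Az):z\in\mathbb R^q\}$. Here $A$ is a rational $r\times q$ matrix with no zero column. For a suitable vector $c$ and a uniform $z\in\{-1,1\}^q$, the event

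$$\mathcal E=\{Az+c\in\{-1,1\}^r\}$$

has probability at least $2^{-D}/\sqrt n$.

Fix a row of $A$ with the largest number $n'$ of nonzero entries, and call it the heavy row. Since $n'\ge q/r$,

$$n/n'\le r(r+1)\le2^{2D}. \tag{4}$$

DENSE ROWS. Call a set $I$ of rows robust if there are four disjoint column sets $J_1,\dots,J_4$ of size $|I|$ such that each submatrix $A[I,J_a]$ is nonsingular. If $n'\le3$, only $I=\emptyset$ is robust, and we take this set. Otherwise take a maximal robust set $I$ containing the heavy row. Put $j=|I|$ and $J=J_1\cup\dots\cup J_4$.

On $\mathcal E$, the vector $A_Iz$ takes at most $2^j$ values. If $j\ge1$, Lemma 6 applied to the nonzero columns of $A_I$ gives $\Pr[\mathcal E]\le4j(3/4)^j/\sqrt{n'}$. By (4), $j=O(D)$.

We claim that every row $A_i$ is congruent, modulo the row space of $A_I$, to a vector $s_i$ with at most three nonzero entries outside $J$. For $i\in I$, take $s_i=0$. For $i\notin I$ and $1\le a\le4$, consider the representative of $A_i$ that vanishes on $J_a$. Suppose that all four representatives had at least four nonzero entries outside $J$. We could then choose distinct columns $c_1,\dots,c_4\notin J$ with the $a$-th representative nonzero at $c_a$. Each matrix $A[I\cup\{i\},J_a\cup\{c_a\}]$ would be nonsingular, contradicting maximality. This proves the claim.

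SPARSE ROWS. Call row $i$ wild if the part of $s_i$ outside $J$ is neither zero nor a signed unit vector. Take a maximal family of wild rows whose supports outside $J$ are pairwise disjoint. Let $\mu$ be its size.

Fix one of the $2^j$ possible values of $A_Iz$. Together with $\mathcal E$, this confines each $s_i\cdot z$ to two values that differ by 2. Reveal $z_J$ first, and then the coordinates in the $\mu$ supports. Each row of the family meets its condition with probability at most $7/8$. Indeed, its sum depends on at most three new signs, and it takes either at least three values, or two values whose difference is not 2.

At most $16r$ coordinates have now been revealed. If $n'\ge32r$, the heavy row takes its prescribed value with conditional probability at most $\sqrt{2/n'}$, by Erdős's inequality. In all cases, therefore,

$$\Pr[\mathcal E]\le2^j(7/8)^\mu\sqrt{32r/n'}.$$

By (4), $\mu=O(D)$.

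Add the $\mu$ supports to $J$. By maximality, every wild row loses at least one entry of its support outside $J$, and no other row becomes wild. Perform this step three times in all. Throughout, $|J|\le13r$, so the bound $16r$ remains valid. At the end, $|J|=O(D)$ and no row is wild.

Let $L$ be the set of the remaining columns. Let $A_0$ be the matrix whose rows are the $s_i$ restricted to $L$. Each row of $A_0$ is zero or a signed unit vector.

THE SUBSPACE. Put $B=A[I,L]$. We find a rational subspace $Y\subseteq\mathbb R^L$ that contains the rows of $B$ and satisfies

$$\dim Y=O(D),\qquad H(Y)\le\sqrt n\,\kappa(D)^{O(D)}. \tag{5}$$

If $B$ is zero or empty, take $Y=\{0\}$. Otherwise $B$ has $n_B\ge\max(1,n'-|J|)$ nonzero columns, so $n/n_B\le2^{O(D)}$ by (4). Conditioning on $z_J$ shows that $Bz_L$ takes some value with probability at least $2^{-j-D}/\sqrt n\ge2^{-O(D)}/\sqrt{n_B}$.

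Let $v$ be an integer vector in the row space of $B$ that is nonzero on all these $n_B$ columns. By Lemma 7, $v$ lies in a subspace satisfying (5), with constants independent of $v$. There are only finitely many such subspaces. Choose $v$ outside each of them that fails to contain the whole row space. This gives $Y$.

Let $Z$ be the orthogonal complement of $Y$ in $\mathbb R^L$, and extend its vectors by zero on $J$. For $z\in Z$ we have $A_Iz=0$, and hence $Az=A_0z$. Thus
$$K=\{(z,A_0z):z\in Z\}\subseteq V^\perp .$$
The integer points of $K$ are the images of the integer points of $Z$.

The map $z\mapsto(z,A_0z)$ has a diagonal Gram matrix with entries $1+n_l$, where $n_l$ counts the nonzero entries in column $l$ of $A_0$. These entries are at least 1. So the map multiplies squared volume on any subspace by at most

$$\prod_l(1+n_l)\le2^{\sum_ln_l}\le2^r.$$

It follows that $H(K)^2\le2^rH(Y)^2$. Take $V'=K^\perp$, which has dimension $r+|J|+\dim Y$. $\square$

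### 2.3 Construction of the relations

For the lower bound we need a matrix whose inverse has a very large denominator. We perturb the Paley matrix by a cyclic shift. Binary matrices with large denominators are also constructed in [Denominators 26], and we claim no priority for this ingredient.

**Lemma 9** (Large Denominator)
For every odd prime $p$ there is a nonsingular $T\in\{-1,0,1\}^{p\times p}$ such that the entries of $T^{-1}e_1$ have least common denominator $\Delta\ge(\sqrt p-1)^{p-1}$.

**Proof.** Work in $\mathcal R=\mathbb Z[X]/(X^p-1)$. Let $g=\sum_k\chi(k)X^k$, where $\chi$ is the Legendre symbol, and let $\sigma=\sum_kX^k$. The classical Gauss sum identities are $g\sigma=0$ and $g^2=\chi(-1)(p-\sigma)$.

Let $T$ represent multiplication by $g-X$, with $e_1$ representing 1. Its entries lie in $\{-1,0,1\}$ because $\chi(1)=1$. Its eigenvalues are $g(\zeta)-\zeta$ for $\zeta^p=1$. Since $g(1)=0$ and $|g(\zeta)|=\sqrt p$ for $\zeta\ne1$, we get $|\det T|\ge(\sqrt p-1)^{p-1}$.

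In $\mathcal R/(g-X)$ we have $\sigma=X\sigma=g\sigma=0$. Hence $X^2=\chi(-1)p$, and

$$X=X^{p+1}=(\chi(-1)p)^{(p+1)/2}.$$

So 1 generates the quotient as an additive group, and its order is $|\det T|$. That order is the least positive integer $\Delta$ for which $\Delta T^{-1}e_1$ is integral. $\square$

## 3 The Main Result

**Theorem 10** (Roots versus Weights)
There are absolute constants $C,c>0$ for which the following hold.

1. Let $m\ge1$, and let $w\in\mathbb Z^n$ have no zero entry and satisfy $\rho(w)\ge2^{-m}/\sqrt n$. Then $f(x)=\mathrm{sgn}(w\cdot x)$ satisfies
$$S[f]\le n\,m^{m/2}\,2^{Cm^{1-c}}.$$
In particular, this holds for every threshold function that depends on all $n$ inputs and has root density at least $2^{-m}/\sqrt n$.

2. Let $6\le m\le n/2$. Some threshold function depends on all $n$ inputs, has root density at least $2^{-m}/\sqrt n$, and satisfies
$$S[f]\ge n\,m^{m/2}\,2^{-Cm^{1-c}}.$$
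For even $n$, its minimal weight vector consists of two identical blocks, after the inputs are reordered.

**Proof.** We begin with part 2.

CONSTRUCTION.

1. Let $p$ be the largest odd prime with $p\le m-3$. By [Baker 01], $p\ge m-O(m^{0.525})$.
2. Take $T$ and $\Delta$ from Lemma 9, and put $a=T^{-1}e_1$. Delete the zero entries of $a$ and the corresponding columns of $T$. Now $a$ has $p'\le p$ entries, $Ta=e_1$, and the columns of $T$ are independent.
3. Let $b$ be the all-ones vector of length $n-2p'$. If $n$ is odd, change its last entry to 2. The number $N$ of ones is even, and $N\ge n-2m+5\ge\max(5,n/m)$.
4. Set $w=\Delta\cdot(a,a,b)$ and $f(x)=\mathrm{sgn}(w\cdot x)$.

Every $(x,-x,y)$ with $b\cdot y=0$ is a root. The probability that $b\cdot y=0$ is $\beta_N$ for even $n$ and $\beta_NN/(N+2)$ for odd $n$. Since $\beta_N\ge1/\sqrt{2N}$, the root density is at least $2^{-p}/(2\sqrt n)\ge2^{-m}/\sqrt n$.

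For each $i$, either a given root or its negative has $w_ix_i>0$. Flipping $x_i$ there changes $f$, so $f$ depends on every input.

MINIMALITY. As in [Bohossian 95], we show that the roots determine the weights up to scale. Let $u=(u',u'',u''')$ be any weight vector of $f$. It is orthogonal to every root.

Varying $x$ in the roots $(x,-x,y)$ gives $u'=u''$. Exchanging opposite signs of $y$ shows that $u'''$ has a common integer value $q$ on the positions where $b$ is 1. Then $u'''\cdot y=0$ forces $u'''=qb$.

For each row $T_i$, choose sign vectors $x,x'$ with $x+x'=2T_i$. Choose $y$ with $b\cdot y=-2$ if $i=1$, and $b\cdot y=0$ otherwise. Then $(x,x',y)$ is a root. These roots give $Tu'=qe_1$, so $u'=qa$.

As $u$ is integral and nonzero, $q$ is a nonzero multiple of $\Delta$. Hence $w$ is minimal, and

$$S[f]\ge N\Delta\ge\frac nm(\sqrt p-1)^{p-1}\ge n\,m^{m/2}\,2^{-O(m^{0.525}\log m)}.$$

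For even $n$, splitting $b$ in half gives the two identical blocks. This proves part 2.

CHOICE OF A SUBSPACE. We turn to part 1. We may assume $n\ge2$. Increasing $m$ weakens the hypothesis, so after adjusting $C$ we may also assume that $m$ exceeds any fixed constant. Put

$$\varepsilon=1/(6C_0),\qquad\lambda=m^\varepsilon,$$

and take $m$ large enough that $\lambda\ge\kappa(2m)$.

Among the rational subspaces containing $w$, choose $V$ to minimize $\lambda^{\dim V}H(V)$. This is the kind of minimization that defines the canonical filtration of a lattice [Grayson 84]. Let $r=\dim V$, let $W$ be a basis matrix, and let $P$ be the orthogonal projection onto $V$.

The matrix $W$ has no zero column. Each column outside a fixed basis can be exchanged into that basis, so $H(V)^2\ge n-r+1\ge n/r$. Comparison with the subspace of Lemma 7 gives $\lambda^r\le\sqrt r\,\lambda^{O(m)}$. Hence $r=O(m)$.

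Let $\Gamma=(V\cap\mathbb Z^n)^*\cap w^\perp$, and let $\Gamma'$ be a primitive sublattice of $\Gamma$ of rank $j$. The subspace $V\cap\Gamma'^\perp$ contains $w$ and has dimension $r-j$. By (1), its height is $H(V)\det\Gamma'$. The choice of $V$ forces $\det\Gamma'\ge\lambda^j$. Thus Lemma 5(1) applies to $\Gamma$.

DIMENSION. Choose $t$ with $\Pr[w\cdot x=t]\ge2^{-m}/\sqrt n$. We show that $Px$ is short for at least half of this probability.

Write $x=x^{(1)}+x^{(2)}$ according to a partition of the coordinates into two parts, each of size at least $n/3$. For a standard Gaussian vector $g$ in $V$,

$$\mathbb E\,e^{|Px^{(i)}|^2/4}=\mathbb E\,e^{g\cdot x^{(i)}/\sqrt2}\le\mathbb E\,e^{|g|^2/4}=2^{r/2}.$$

If $|Px|>2R$, then $|Px^{(i)}|>R$ for some $i$. Condition on that part and apply Erdős's inequality to the other. This gives

$$\Pr[w\cdot x=t,\ |Px|>2R]\le2\cdot2^{r/2}e^{-R^2/4}\sqrt{3/n}\le2^{-m-1}/\sqrt n$$

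for a suitable $R$ with $R^2=O(m)$.

For inputs with $w\cdot x=t$ and $|Px|\le2R$, any two values of $Px$ differ by a vector of $\Gamma$ of length at most $4R$. By Lemma 5(1), the number $M$ of these values satisfies

$$\log M=O(1+m\log^2m/\lambda^2)=O(m^{1-\varepsilon}).$$

Since $Px$ determines $Wx$, there is a $y$ with

$$\Pr[Wx=y]\ge\frac{2^{-m}}{2M\sqrt n}. \tag{6}$$

Lemma 6 now gives $r\le m+\log(2M)+\log(4r)$. Define

$$E=\log(2M)+\log(4r)+\log(r+1),\qquad D=m+E-r.$$

Then $E=O(m^{1-\varepsilon})$ and $\log(r+1)\le D\le2m$. The probability in (6) is at least $2^{-r-D}/\sqrt n$.

HEIGHT. Lemma 8 provides a subspace $V'\supseteq V$. It contains $w$, so the choice of $V$ gives

$$H(V)^2\le\lambda^{2C_0D}H(V')^2\le n\,2^r\lambda^{3C_0D}=n\,2^r\,m^{D/2}.$$

The factor $2^r$ cancels the factor $2^{-r}$ in Lemma 4. Since $r+D=m+E$, we obtain

$$S[f]\le4rn\,r^{r/2}m^{D/2}\le4rn\,(m+E)^{(m+E)/2}\le n\,m^{m/2}\,2^{O(E\log m)}.$$

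Both parts follow with $c=\varepsilon/2$. $\square$

**Example 2** (The Construction with $p=5$)
Here $g-X=-X^2-X^3+X^4$, the denominator is $\Delta=11$, and $\Delta a=(-3,2,-5,-4,-1)$. For even $n\ge16$, take two copies of this block and $n-10$ weights equal to 11. The vector is minimal, its size is $30+11(n-10)$, and its root density is at least $2^{-6}/\sqrt n$.

**Example 3** (The Reach of Two Identical Blocks)
Let $n$ be even. A vector $(a,a)$ with no zero entry has root density at least $2^{-n/2}$. Theorem 10 with $m=n/2$ shows that the largest minimal size of a function with such a weight vector is $(n/2)^{n/4}2^{o(n)}$. The vectors of this form in [Bohossian 95] reach $2^{n/2}$.

**Example 4** (Functions with Polynomial Size)
Consider functions that depend on all $n$ inputs, and fix $\gamma>0$. Taking $m=\gamma\log n/\log\log n$ shows that the largest minimal size at root density at least $n^{-1/2-\gamma/\log\log n}$ is
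$$n^{1+\gamma/2+o(1)}.$$
Let $\widehat{LT}^{(d)}$ be the class of functions with $S[f]\le n^d$, as in [Bohossian 95], and fix $d>1$. For large $n$, this density forces membership in $\widehat{LT}^{(d)}$ if $\gamma<2(d-1)$, and does not force it if $\gamma>2(d-1)$.

At root density at least $n^{-\alpha}$, with $\alpha>1/2$ fixed, the largest minimal size is $n^{((2\alpha-1)/4+o(1))\log\log n}$. The dissociation argument of Section 1.2 gives only $n^{O(\log n)}$ there.

## 4 Conclusions

For functions that depend on all $n$ inputs, and $6\le m\le n/2$, we have determined the largest minimal weight size at root density at least $2^{-m}/\sqrt n$ up to a factor $2^{O(m^{1-c})}$. Two identical blocks attain it. Thus no other way of producing that many roots can certify substantially larger weights.

The upper bound extends to gates $\mathrm{sgn}(w\cdot x-t)$ with an integer bias, under the same hypothesis on $w$, because treating $t$ as one more weight at most halves $\rho(w)$. The lower bound uses the zero threshold, and we have not proved it for representations with a bias. The sharp trade-off for $m>n/2$, where there are too few inputs to repeat every weight, also remains open, as does the true order of the error term.
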